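# The price of continuity for spatially distributed Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of removing the discontinuities of a spatially distributed Gaussian process posterior by averaging the local posteriors. For integrated Brownian motion priors with locally chosen length scales, we determine exact contraction rates over Hölder balls. With $n$ observations, $m$ machines and smoothness $\beta$, inverse variance weights are uniformly consistent if and only if $m\gg n^{1/(2\beta+1)^2}$. Exponentially localised weights with a logarithmic localisation parameter give the rate $m^{-\beta}$, however large the local samples are. For empirical Bayes we obtain the rate for every value of this parameter, including the sharp polynomial threshold for minimax optimality. We also show that all weights built from posterior variances must trade accuracy for the function against accuracy for its derivative. Finally, we construct weights from the disagreement between neighbouring machines. They give smooth sample paths and adaptive minimax rates for the function and its derivatives simultaneously.

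## 1 Introduction

Gaussian processes (GPs) are among the most widely used priors for a regression function, but the cost of computing the posterior is in general cubic in the sample size $n$. Distributed methods lower this cost by dividing the data over $m$ machines, or experts, and combining the local posteriors.

The division can be random or spatial. Under a random division the usual ways of tuning the prior to the data fail [2]. Szabó, Hadji and van der Vaart [1] showed that a spatial division does not have this defect. Each expert receives the observations in one cell of a partition and chooses its own length scale, after which the local posteriors are glued together. The result contracts at the minimax rate $n^{-\beta/(2\beta+1)}$ without knowledge of the smoothness $\beta$.

The glued posterior jumps at the cell boundaries, which we call seams. Proposed remedies include boundary constraints [3], partitions of unity on overlapping regions [4], and weights based on the posterior variances [5, 6]. In [1] inverse variance weights were seen to break down numerically for data-driven scales, and this was attributed to the overconfidence of experts who see a smooth signal. Exponentially localised weights were proposed there as a cure, and their theory was left open.

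The available theory for weighted averages is qualitative. In [7] irregular designs are constructed on which variance-based aggregation of noise-free predictors with a fixed kernel is inconsistent at a point. In [8] the predictive variances of products of experts are shown to have the wrong limits. Consistency results for other weights are given in [7, 9]. We know of no contraction rates for continuous averages of locally tuned experts.

In this paper we ask how far beyond its own data an expert governs the aggregate, and whether posterior variances can indicate at all where one expert should hand over to the next. We identify this distance, the *reach* of an expert, and derive exact contraction rates from it. It turns out that the exponential weights of [1] lose a power of $n$ unless the localisation parameter itself grows as a power of $n$. The second question has a negative answer, because variances do not react to a change of polynomial trend at a seam. The difference between two neighbouring posteriors does react, and we use it to remove the jumps with no loss of rate.

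Section 2 contains the framework and the main results. Section 3 specialises them to the weights used in practice and gives a lower bound for the Matérn prior. Section 4 is a discussion. The proofs are in Sections A and B, with the technical lemmas in Section B.3.

Let $\underline\beta$ be the largest integer strictly below $\beta$. We write $C_1^\beta$ for the functions on $[0,1]$ whose derivatives of orders $0,\dots,\underline\beta$ are bounded by one and satisfy $|f^{(\underline\beta)}(x)-f^{(\underline\beta)}(y)|\le|x-y|^{\beta-\underline\beta}$. The norm of $L_2(J)$ is $\|\cdot\|_J$, that of $L_2[0,1]$ is $\|\cdot\|_2$, and $H^q$ is the Sobolev space of order $q$. The constants $c,C$ and those in $\lesssim$ do not depend on $n$, $m$, the localisation parameter or the true function.

## 2 Weighted aggregation of local GP posteriors

We observe
$$Y_i=f_0(i/n)+Z_i,\qquad Z_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n.\tag{1}$$
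Expert $k$ receives the $N=n/m\in\mathbb N$ observations in the cell $((k-1)/m,k/m]$, with centre $c_k$. Fix an integer $\ell\ge1$. Every expert uses the prior
$$f(x)=P(x)+(I^\ell W)_{\tau x},\qquad x\in[0,1],\tag{2}$$
where $I^\ell W$ is $\ell$-fold integrated Brownian motion and $P$ is a polynomial of degree at most $\ell$ with a flat prior. This is the prior of [1, Section 3.1], with its widely dispersed Gaussian polynomial replaced by a flat one.

We parametrise the scale by
$$\nu=(n\tau^{2\ell+1})^{1/(2\ell+2)}/m,\tag{3}$$
the effective dimension of the local fit. In the *hierarchical Bayes* method $\tau$ has density proportional to $e^{-D\nu}$ for a fixed $D>0$, which is the form of hyper-prior used in [1]. In the *empirical Bayes* method $\nu$ maximises the local marginal likelihood over $[1,\infty)$.

Let $f_1,\dots,f_m$ be independent draws from the local posteriors, with means $\bar f_k(x)$ and variances $\sigma_k^2(x)$. For weights $\omega_k(x)\ge0$ with sum one, the aggregated posterior $\Pi(\cdot|\mathbf Y)$ is the law of
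$$f(x)=\sum_{k=1}^m\omega_k(x)f_k(x).\tag{4}$$
The indicators of the cells give the glued posterior. The weights of [1, Section 4.1] are
$$\omega_k(x)\propto e^{-\rho m^2(x-c_k)^2}/\sigma_k^2(x),\tag{5}$$
and $\rho=0$ gives the inverse variance weights.

We say that the posterior *contracts at rate $r_n$* over a class $\mathcal F$ if, for every $M_n\to\infty$,
$$\sup_{f_0\in\mathcal F}\mathbb E_0\Pi(\|f-f_0\|_2\ge M_nr_n|\mathbf Y)\to0 .$$
The rate is *exact* if, in addition, $\inf_{f_0\in\mathcal F}\mathbb E_0\Pi(\|f-f_0\|_2\le r_n/M_n|\mathbf Y)\to0$ for every $M_n\to\infty$. We allow rates that do not tend to zero.

### 2.1 Posterior contraction for variance-based weights

Put $\varepsilon_n=n^{-\beta/(2\beta+1)}$ and $\Lambda=n^{1/(2\beta+1)}/m$. The variance of an expert who sees a rough function in $C_1^\beta$ can be $\Lambda$ times that of an expert who sees a polynomial. The latter then dominates (5) outside its own cell, up to a distance of order $T/m$. This *reach* $T$ is the minimum of $m$ and the positive solution $t$ of
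$$(1+t)^{2\ell}e^{\rho t(1+t)}=\Lambda.\tag{6}$$
Further put
$$\zeta=2\ell-2\beta+1,\qquad\gamma=2\beta+1+\frac{\ell-\beta}{\ell+1},\qquad\rho_*=\Lambda^{1-1/\gamma}.$$

**Theorem 1.** *Let $1/2<\beta\le\ell$ and $2\le m\le n^b$ for some $b<1/(2\beta+1)$. For the empirical Bayes method and any sequence $\rho=\rho_n\ge0$, the posterior with weights (5) has exact contraction rate $r_n$ over $C_1^\beta$, where*
$$r_n^2=\begin{cases}m^{-2\beta}\,T^{2\ell},&\rho\le\log n,\\[4pt] \varepsilon_n^2+m^{-2\beta}\Big(\dfrac{\log n}{\rho}\Big)^{2\beta+1}+\varepsilon_n^2\Big(\dfrac{\rho_*}{\rho}\Big)^{\gamma/\zeta},&\rho>\log n.\end{cases}\tag{7}$$
*The same is true for the hierarchical Bayes method if $\rho\le\Lambda^{(2\beta-1)/(2\beta+1)}$.*

The terms containing $m^{-2\beta}$ come from experts who see a polynomial and impose it on other cells. The last term comes from experts who fit a narrow feature at a seam correctly and then extrapolate it too far. The proof is given in Section A.1.

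### 2.2 Adaptation with smooth sample paths

A very large $\rho$ restores the minimax rate, but only by replacing each jump with a very steep transition. The next theorem shows that no other use of the variances avoids this conflict.

Call weights *trend-blind* if they depend on the data only through the residuals of the least squares polynomials of degree $\ell$ in the cells. The local marginal likelihoods and the functions $\sigma_k^2$ depend only on these residuals. Hence all weights computed from them are trend-blind.

**Theorem 2.** *Let $\ell\ge2$ and $2\le m\le\sqrt n$. Use either method of scaling, with continuously differentiable trend-blind weights. Suppose that the posterior contracts at rate $r_n=o(1/m)$ over the Lipschitz ball $C_1^1$, and that the posterior of $f'$ contracts at rate $r_n'$ at the single function $f_0=0$. Then*
$$r_n\,(r_n')^3\gtrsim m^{7/2}n^{-3/2}.$$

If $m=o(n^{1/3})$, optimality over the Lipschitz ball therefore forces $r'_n\gtrsim m^{7/6}n^{-7/18}$. The minimax rate for $f'$ over $C_1^\beta$ is $n^{-(\beta-1)/(2\beta+1)}$. For $\beta>25/4$ it is missed for all such $m$. For any $\beta>1$ and $m\asymp n^{1/(2\beta+1)}/\log n$, at most $7/9$ of its exponent can be attained.

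We now let the disagreement between two neighbours set the width of the transition, in the spirit of a discrepancy principle. For $k<m$, let $d_k$ be the largest $d\le1/(2m)$ such that
$$nmd\int_{k/m-d}^{k/m+d}\Big[(\bar f_{k+1}-\bar f_k)^2+\sigma_k^2+\sigma_{k+1}^2\Big](x)\,dx\le1.\tag{8}$$
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. On the window $|x-k/m|\le d_k$ put
$$\omega_{k+1}(x)=1-\omega_k(x)=\chi\big((x-k/m)/d_k\big).$$
Outside the windows, give all weight to the expert whose cell contains $x$. Only neighbours need to communicate, and no observations are shared.

**Theorem 3.** *With these weights and either method of scaling, the draws (4) are $\ell$ times continuously differentiable. Let $0<\beta\le\ell+1$ and $2\le m\le n^{1/(2\beta+1)}/\log n$. Then for every integer $0\le r<\beta$ and every $M_n\to\infty$,*
$$\sup_{f_0\in C_1^\beta}\mathbb E_0\Pi\big(\|f^{(r)}-f_0^{(r)}\|_2\ge M_nn^{-(\beta-r)/(2\beta+1)}\,\big|\,\mathbf Y\big)\to0.$$

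These are the minimax rates, and the procedure uses neither $\beta$ nor $r$. For derivatives of non-distributed GP posteriors see [12]. Theorems 2 and 3 are proved in Sections A.2 and A.3.

## 3 Examples

In Sections 3.1 and 3.2, $\beta$ and $m$ are as in Theorem 1.

### 3.1 Inverse variance weights

Results on distributed methods usually limit the number of machines from above. Inverse variance weights need a lower bound on this number even to be consistent.

**Corollary 4.** *For $\rho=0$ and either method of scaling, the exact rate over $C_1^\beta$ is*
$$\min\big\{n^{1/(4\beta+2)}m^{-\beta-1/2},\ m^{\ell-\beta}\big\}.$$
*The posterior is uniformly consistent over $C_1^\beta$ if and only if $m/n^{1/(2\beta+1)^2}\to\infty$.*

For a given $m$ this expression is nondecreasing in $n$, because additional data widen the gap between the variances of the experts.

### 3.2 Exponential weights

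In [1] constant values of $\rho$ are used in the experiments, and it is noted that $\rho=C\log n$ suppresses the distant experts. However, the adjacent expert still takes over a fixed fraction of the cell.

**Corollary 5.** *Consider the weights (5) and the class $C_1^\beta$.*

1. *For fixed $\rho>0$ and either method, the exact rate is $m^{-\beta}(m\wedge\sqrt{\log n})^\ell$.*
2. *For $\rho=C\log n$, with any $C>0$, and either method, the exact rate is $m^{-\beta}$.*
3. *The empirical Bayes posterior attains the minimax rate if and only if $\rho\gtrsim\rho_*$ when $\beta<\ell$, and if and only if $\rho\gtrsim\rho_*\log n$ when $\beta=\ell$.*

Since $m^{-\beta}=\Lambda^\beta\varepsilon_n$, the loss in the second case is governed by $\Lambda$. The main simulations in [1] have $\Lambda$ between $0.4$ and $1.3$, which may explain why no loss is visible there.

### 3.3 Matérn process

The loss is not caused by the flat prior in (2). Let the local priors be $x\mapsto G_{\tau x}$, where $G$ is the Matérn process of regularity $\ell+1/2$ and variance one, and $\tau$ has density proportional to $e^{-D\nu}$, as in [1, Section 3.2].

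**Theorem 6.** *Let $0<\beta\le\ell+1/2$, $2\le m\le\sqrt n$ and $\rho=O(\log n)$. For the hierarchical Matérn prior, the glued posterior and the posterior with weights (5) cannot both contract over $C_1^\beta$ at the rate $m^{-\beta}(\log n)^{-5\ell-10}$.*

Thus, if $\Lambda$ grows polynomially and the glued posterior is rate-optimal over $C_1^\beta$, the weighted posterior is suboptimal by a power of $n$. The results of this section are proved in Section B.

## 4 Discussion

The variance of a locally tuned expert measures the roughness of the signal in its own cell. It does not measure how well the fit continues into the next cell. Theorem 1 gives the cost of using it for that purpose, and Theorems 2 and 3 show that the missing information is contained in the neighbouring posterior means.

Our lower bounds are worst-case statements, with least favourable functions that depend on $n$. We have not determined the exact hierarchical Bayes rate for $\rho>\Lambda^{(2\beta-1)/(2\beta+1)}$, and for the Matérn prior we have only a lower bound. Multivariate cells and the numerical performance of (8) also remain to be studied.

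## A Proofs of the general results

Put $q=\ell+1$ and $\theta(u)=\sqrt Nf(u/m)$ for $u\in[0,m]$. Cell $k$ becomes $(k-1,k]$, the prior (2) becomes $P+\nu^qI^\ell W$, and
$$m^{-1}\|\theta^{(r)}\|_{[0,m]}^2=Nm^{-2r}\|f^{(r)}\|_2^2.\tag{9}$$
Let $\langle\cdot,\cdot\rangle_N$ be the inner product that averages over the design points of a cell. The data in the cell are $y=\theta_0+z$, where $z$ is standard normal for this inner product. If $f_0\in C_1^\beta$, then $\theta_0$ has Hölder constant at most
$$A=\sqrt Nm^{-\beta}=\Lambda^{\beta+1/2}.$$

From now on $\theta_j$, $\bar\theta_j$ and $\sigma_j^2$ denote the draw, mean and variance of expert $j$ on this scale, and $e_j=\bar\theta_j-\theta_0$. We write $t_j$ for the distance from $u$ to cell $j$. Let $\pi_j$ be the posterior of $\nu$, a point mass for empirical Bayes, and put $\bar\nu_j=(\int\nu^{2q}d\pi_j)^{1/(2q)}$.

For $\beta\le q$, extend $\theta_0$ beyond $[0,m]$ by its Taylor polynomials. Convolution with a smooth, compactly supported kernel of order $\ell$ and bandwidth $1/\Lambda$ gives a function $g$ with
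$$|g^{(r)}-\theta_0^{(r)}|\lesssim\Lambda^{r+1/2}\quad(r<\beta),\qquad|g^{(q)}|\lesssim\Lambda^{q+1/2}.\tag{10}$$
Let $\xi_j$ be the noise variables of Lemma 8. For large $C$, the event $\Omega=\{\max_j\xi_j\le C\log n\}$ has probability tending to one. Suppose $\Lambda\ge\log n$. On $\Omega$, Lemma 8 with $\mu=\Lambda$ gives, for all $j$ and all $f_0\in C_1^\beta$,
$$1\lesssim\bar\nu_j\lesssim\Lambda,\quad\|\bar\theta_j^{(q)}\|_{[0,m]}\lesssim\bar\nu_j^{q+1/2},\quad\sigma_j^2\gtrsim1+\bar\nu_j^{2q}t_j^{2\ell+1},\quad\int_{j-1}^j(e_j^2+\sigma_j^2)\lesssim\Lambda.\tag{11}$$
In Sections A.1 and A.3 we work on $\Omega$ and take $n$ large.

### A.1 Proof of Theorem 1

Write $\kappa_j=e^{-\rho(u-j+1/2)^2}$ and $w_j=\kappa_j/\sigma_j^2$, so that $\omega_j=w_j/\sum_iw_i$. For $u$ in cell $k$,
$$\omega_j\sigma_j^2\le\sigma_k^2\,\kappa_j/\kappa_k\le\sigma_k^2e^{-\rho t_j(1+t_j)},\tag{12}$$
and $\kappa_j/\kappa_k=e^{-2\rho t_j}$ if $j=k\pm1$. In particular, the aggregated variance $\sum_j\omega_j^2\sigma_j^2$ is at most $\sigma_k^2$, and its integral over a cell is $O(\Lambda)$. It remains to compare
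$$\mathcal L=\frac1m\int_0^m\Big(\sum_j\omega_je_j\Big)^2du$$
with $R=Nr_n^2$.

Put $\rho_1=\Lambda^{(2\beta-1)/(2\beta+1)}$ and
$$R_0=A^2(T\wedge1)^{2\beta+1}(T\vee1)^{2\ell},\qquad R_1=\Lambda^{1-1/\zeta}(\Lambda/\rho)^{\gamma/\zeta}.$$
Because $\log\Lambda\asymp\log n$, we have $T\gtrsim1$ for $\rho\le\log n$, and $T\asymp(\log n)/\rho$ for $\rho>\log n$. With $X=\Lambda/\rho$,
$$R_1^\zeta=X^{2\beta+1}(\Lambda X^{1/(2q)})^{\zeta-1}.$$
If $\log n<\rho\le\rho_1$, then $\Lambda X^{1/(2q)}\le\Lambda^2\le X^{2\beta+1}$, so that $R_1\lesssim R_0$. It follows that
$$R\asymp R_0\gg\Lambda^2\log n\quad(\rho\le\rho_1),\qquad R\asymp\Lambda+R_0+R_1\quad(\rho>\rho_1).$$

The upper bound follows from two inequalities, valid uniformly over $C_1^\beta$:
$$\mathcal L\lesssim R_0+\Lambda^2\log n\qquad\text{for both methods},\tag{13}$$
$$\mathcal L\lesssim\Lambda+R_0+R_1\qquad\text{for empirical Bayes and }\rho>\rho_1.\tag{14}$$

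For the lower bound we may pass to subsequences. If $R/\Lambda$ is bounded, then $r_n\asymp\varepsilon_n$ and the minimax lower bound applies, since a posterior draw is a randomised estimator. That bound says that for every $\eta>0$ there is $c>0$ such that, for large $n$, any estimator has error at least $c\varepsilon_n$ with probability at least $1-\eta$ at some $f_0\in C_1^\beta$ [13, Section 2.6].

If $R/\Lambda\to\infty$, the aggregated variance is negligible. It then suffices to find, for every $\eta>0$, functions $f_0\in C_1^\beta$ such that, with probability at least $1-\eta-o(1)$,
$$\mathcal L\gtrsim R_0\qquad\text{if }R_0/\Lambda\to\infty,\tag{15}$$
$$\mathcal L\gtrsim R_1\qquad\text{for empirical Bayes, if }\rho>\rho_1\text{ and }R_1/(\Lambda+R_0)\to\infty.\tag{16}$$
The constants here may depend on $\eta$.

We use one observation repeatedly. If $\rho>\log n$, call expert $j$ *remote* at $u$ if $t_j>K_1T$. By (11) and (12), a remote expert has $\omega_j\lesssim\sigma_k^2n^{-cK_1}$. Also $|e_j|\le n^C$ everywhere, by (11) and Lemma 7. For a large constant $K_1$, Jensen's inequality shows that the remote experts' part of $\sum_j\omega_je_j$ has $L_2$-norm $o(1)$ on every cell.

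**Proof of (13).** Let $u$ lie in cell $k\ne j$. Let $t$ be the signed distance from the endpoint of cell $j$ that faces $u$, negative inside cell $j$. Let $\Delta_j(t)$ be the difference of the Taylor polynomials of $\bar\theta_j$ and $\theta_0$ at this endpoint, of degrees $\ell$ and $\underline\beta$. Since $\bar\theta_j$ is a polynomial on either side of its cell, (11) gives
$$|e_j-\Delta_j|\lesssim A|t|^\beta+\bar\nu_j^{q+1/2}|t|^{q-1/2}1_{t<0},\qquad t\ge-1.\tag{17}$$
Every polynomial $\Delta$ of degree at most $\ell$ satisfies
$$|\Delta(t)|\lesssim(1+|t|/h)^\ell\,h^{-1}\int_J|\Delta|,\qquad J=[-h,0]\text{ or }J=[0,h].\tag{18}$$
Take $J=[-h,0]$ with $h=t_j\wedge1$. By (11), $\bar\nu_j^{2q+1}t_j^{2\ell}h\lesssim\Lambda\sigma_j^2/(1+t_j)$. Therefore
$$|e_j(u)|\lesssim A(t_j^\beta\vee t_j^\ell)+H_j(t_j)+\sigma_j(u)\sqrt{\Lambda/(1+t_j)},\tag{19}$$
where $H_j(t)$ is the average of $|e_j|$ over $[-t,0]$ if $t\le1$, and zero otherwise.

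We multiply by $\omega_j$, sum over $j\ne k$, and bound the squared $L_2$-norm on cell $k$ term by term. The second term contributes $O(\Lambda)$, by Hardy's inequality and (11), and so does $\omega_ke_k$. By Jensen's inequality and (12), the third contributes at most
$$\Lambda\int_{k-1}^k\sigma_k^2\sum_j(1+t_j)^{-1}\,du\lesssim\Lambda^2\log n.$$

Consider the first term. If $\rho>\log n$, we discard the remote experts beforehand. What is left is $O(AT^\beta)$ and vanishes outside a set of measure $O(T)$, so it contributes $O(R_0)$.

Now let $\rho\le\log n$. If $T=m$, the bound $Am^\ell$ suffices. Otherwise $T$ solves (6), and we put $x=T(1+\sigma_k^2/\Lambda)^{1/(2\ell)}$. For $t_j>x$, relations (6), (11) and (12) give $\omega_j\lesssim x^{2\ell}(1+t_j)^{-2\ell-1}$. Splitting the sum at $t_j=x$ yields
$$\sum_j\omega_j(t_j^\beta\vee t_j^\ell)\lesssim x^\ell.$$
Finally, $\int_{k-1}^kx^{2\ell}du\lesssim T^{2\ell}$ by (11).

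**Proof of (14).** Here $T\to0$, so we need only consider an adjacent expert $j$ at distances $t\le K_1T$. Let $\nu$ be its scale, and let $s$ be the largest number in $(0,K_1T]$ with
$$\nu^{2q}s^{2q-1}\le\Lambda e^{-\rho s}.\tag{20}$$
By Lemma 7, $\sigma_k^2\lesssim\Lambda$ throughout cell $k$. Hence $\omega_j\lesssim(s/t)^{2\ell+1}$ for $s<t\le K_1T$. Put $E(h)=\int_0^h\Delta_j^2$. Then (17) and (18) give
$$\int_0^{K_1T}\omega_j^2e_j^2\,dt\lesssim R_0+E(s),$$
and also, for $h\le1$,
$$E(h)\lesssim\Lambda+A^2h^{2\beta+1}+h^{2q}\nu^{2q+1}.\tag{21}$$

We claim that the term $\Lambda$ in (21) can be dropped if $h\ge1/\nu$. Take $\phi(t)=\chi(3+4t/h)\Delta_j(t)$, with $\chi$ as in Section 2.2. This function vanishes for $t\le-h$ and equals $\Delta_j$ for $t\ge-h/2$. In the notation of Section B.3, equivalence of norms on polynomials gives
$$\langle\Delta_j,\phi\rangle_N\gtrsim E(h),\qquad\|\phi\|_{[\nu]}^2\lesssim E(h).$$
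The normal equation (24) gives
$$\langle e_j,\phi\rangle_N=\langle S_\nu z,\phi\rangle_{[\nu]}-\nu^{-2q}\int\bar\theta_j^{(q)}\phi^{(q)}.$$
By Lemma 8(i), this is $O(\sqrt{(\nu+\xi_j)E(h)})$. Combining it with (17), we obtain
$$E(h)\lesssim A^2h^{2\beta+1}+h^{2q}\nu^{2q+1}+\nu+\xi_j .$$
The first two terms sum to at least $(\Lambda/\nu)^{2\beta+1}+\nu\ge\nu\vee\sqrt\Lambda$, so they absorb the last two. This proves the claim.

Let $h_\nu$ solve $h_\nu^\zeta=A^2\nu^{-2q-1}$, so that the last two terms of (21) are equal at $h_\nu$. Put $h=h_\nu\vee\nu^{-1}$. If $s\le h$, then (21) gives $E(s)\lesssim\Lambda+R_0$. If $s>h$, the claim and (18) give
$$E(s)\lesssim(s/h)^{2\ell+1}E(h)\lesssim\nu^{2q}s^{2q-1}\,h\nu.$$
For $h=1/\nu$ this is at most $\Lambda$. For $h=h_\nu$, we use (20) to find
$$(\nu^{2q}s^{2q-1}h\nu)^\zeta=A^2s^{2\beta+1}(s^{2q}\nu^{2q+1})^{\zeta-1}\le\Lambda^{\zeta-1}(\Lambda s)^\gamma e^{-(\zeta-1)\rho s}.$$
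If $\zeta>1$, the supremum of the right side over $s$ is $O(R_1^\zeta)$. If $\zeta=1$, the right side is $O(R_0)$, because $s\le K_1T$.

**Proof of (15).** Our functions $\theta_0$ are sums of smooth pieces with disjoint supports. Each piece has $r$th derivative $O(c_0Ah^{\beta-r})$ for $r\le q$, with some $h\le1$. Thus $f_0\in C_1^\beta$ if $c_0$ is a small constant.

We first force an expert to have a large variance. Fix a nonzero smooth function $\psi_0$ supported in $(1/3,2/3)$, and put $\lambda=\epsilon\Lambda$. Call cell $j$ *rough* if, on its middle third, $\theta_0$ is the translate of
$$\varphi(u)=c_0A\lambda^{-\beta-q}\big(\psi_0(u)\sin\lambda u\big)^{(q)}.$$
With norms taken over the cell, $\|\varphi\|\asymp c_0\epsilon^{-\beta}\sqrt\Lambda$. For a small fixed $\epsilon$, (11) gives $\int\bar\theta_j\varphi\ge\|\varphi\|^2/2$. Integration by parts gives $\int\bar\theta_j\varphi\lesssim\lambda^{-q}\|\varphi\|\,\|\bar\theta_j^{(q)}\|$. Hence $\bar\nu_j\gtrsim\Lambda$, again by (11).

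Lemma 8(ii) and the Paley–Zygmund inequality now give $\pi_j(\nu\ge c\Lambda)\ge c$. By Lemma 7, $\sigma_j^2\gtrsim\Lambda(1+\Lambda t_j)^{2\ell+1}$. For rough cells the first term in (19) is therefore dominated by the third. On every cell $k$ we obtain
$$\sum_{j\text{ rough}}w_j\lesssim\frac{\kappa_k}{\Lambda},\qquad\int_{k-1}^k\Big(\sum_{j\text{ rough}}\omega_je_j\Big)^2\lesssim\Lambda^2\log n.\tag{22}$$

*Bounded $T$.* Let $h=(T\wedge1)/3$ and put $\theta_0=0$ on the odd cells. Make every even cell $k$ rough, and add the bump $c_0Ah^\beta\psi_0((u-k+1)/h)$ on $J_k=[k-1,k-1+h]$.

On $J_k$ we have $\sigma_{k-1}^2\le(\log n)^C$, by Lemma 8(iii). Also $\kappa_{k-1}/\kappa_k\ge\Lambda^{-2/3}$, because $\rho T\le\log\Lambda$. By (22), the odd experts have total weight at least $1/2$ on $J_k$. Each of them satisfies $\kappa_j\le\kappa_{k-1}$, and so
$$\omega_j|\bar\theta_j|\le\sigma_{k-1}^2\sigma_j^{-2}|\bar\theta_j|\le(\log n)^C(1+t_j)^{-\ell-1}.$$
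It follows that $|\sum_{j\text{ odd}}\omega_je_j|\ge|\theta_0|/2-(\log n)^C$ on $J_k$. The squared norm of this sum on $J_k$ is thus at least a multiple of $A^2h^{2\beta+1}\asymp R_0$.

The even experts contribute $o(R_0)$. For $\rho\le\rho_1$ this follows from (22). For $\rho>\rho_1$, expert $k$ contributes $O(\Lambda)$ and the other even experts are remote. This proves (15) for bounded $T$.

*The case $T\to\infty$.* Let $K\ge8$ be a large integer and $B=\lfloor T/K\rfloor$. Divide the cells into consecutive groups of $KB$. The complete groups cover at least half of the cells. In each complete group, call the cells in positions $2,4,\dots,2B$ *sources*. On a source $j$ put $\theta_0(u)=c_0A(u-j+1)^\ell$, and cut this function off smoothly within distance $1/3$ of the cell. Make all other cells rough.

Call a group *good* if the average of $\xi_j$ over its sources is at most $2\mathbb E\xi_1/\eta$. By Markov's inequality, at least half of the complete groups are good with probability at least $1-\eta$.

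Take $u$ in positions $3B+1,\dots,4B$ of a good group, and put $\kappa=e^{-16\rho B^2}$. By Lemma 8(iii), the sources of this group satisfy $e_j(u)\gtrsim AB^\ell$. By the same lemma and Jensen's inequality, the sum $w$ of their unnormalised weights satisfies
$$w\gtrsim\kappa B^{-2\ell}\ge e^{-\rho T^2}T^{-2\ell}\ge1/\Lambda.$$
The sources of other groups have $t_j\ge(K-4)B$ and $\kappa_j\le\kappa$. Summing over them gives
$$\sum w_j\lesssim\kappa(KB)^{-2\ell},\qquad\sum w_j|e_j|\lesssim A\kappa(KB)^{-\ell}\lesssim K^{-\ell}AB^\ell w,$$
with constants independent of $K$. In view of (22), the sum of all unnormalised weights is $O(w)$.

For large $K$ we conclude that $\sum_{j\text{ source}}\omega_je_j\gtrsim AB^\ell$ on a fixed fraction of all cells. The rough experts contribute $o(R_0)$, by (22). Hence $\mathcal L\gtrsim A^2T^{2\ell}$.

**Proof of (16).** Put $s=1/\rho$, define $\mu$ by $\mu^{2q}s^{2q-1}=\Lambda$, and let $h=h_\mu$. The computation at the end of the proof of (14) gives
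$$R_1=\Lambda h\mu=A^2h^{2\beta-2\ell}s^{2\ell+1}.$$
The assumption in (16) implies $h\mu\to\infty$ and $s/h\to\infty$. In particular, $\Lambda^{1/(2q)}\le\mu\le\Lambda$.

Fix a smooth function $\psi$, supported in $(-1,1)$, with $\psi(v)=v^\ell$ near zero. Make the even cells rough. For every odd $j<m$, add the piece $c_0Ah^\beta\psi((u-j)/h)$.

On such a cell $j$ we have $\|\theta_0^{(q)}\|^2\lesssim\mu^{2q+1}$. Lemma 8(ii), with $g=\theta_0$, gives $\bar\nu_j\lesssim\mu$, $\|e_j\|^2\lesssim\mu$ and $\|e_j^{(q)}\|^2\lesssim\mu^{2q+1}$ on the cell. By Lemma 7, $|e_j^{(r)}(j)|\lesssim\mu^{r+1}$ for $r\le\ell$.

For $t\in[s/2,s]$ we have $\theta_0(j+t)=0$, and therefore
$$e_j(j+t)=c_0Ah^{\beta-\ell}t^\ell+O(\mu^qt^\ell).$$
The first term dominates, because $Ah^{\beta-\ell}=(h\mu)^{1/2}\mu^q$. At these points $\sigma_j^2\lesssim\Lambda\lesssim\sigma_{j+1}^2$ and $\kappa_j/\kappa_{j+1}\ge e^{-2}$, while all other experts are remote. Thus $\omega_j\gtrsim1$ and $\int_{s/2}^s\omega_j^2e_j^2\,dt\gtrsim R_1$. The other experts contribute $O(\Lambda)=o(R_1)$. ∎

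### A.2 Proof of Theorem 2

A local draw can be written as $\theta_j=P_j+\tilde\theta_j$, where $P_j$ is the least squares polynomial of the local data and the law of $\tilde\theta_j$ depends only on the residuals. If $\theta_0$ is a polynomial of degree at most $\ell$ on each cell, the residuals are those of the noise. The weights then do not depend on $\theta_0$.

For $j<m$ put
$$a_j=\int_{-1/2}^{1/2}t^2\big(\omega_j(j+t)-1_{t<0}\big)^2dt,\qquad b_j=\int_{-1/2}^{1/2}\omega_j'(j+t)^2dt,$$
and let $\bar a,\bar b$ be their averages over $j$. For $0<t\le\delta\le1/2$,
$$1\le|1-\omega_j(j-t)|+|\omega_j(j+t)|+\sqrt{2\delta b_j}.$$
Squaring, and averaging over $t\in[\delta/2,\delta]$ and over $j$, we obtain
$$1\lesssim\delta^{-3}\bar a+\delta\bar b.\tag{23}$$

Let $p_j(u)=\sqrt Nm^{-1}(u-j+1)(j-u)$. Take $\theta_0=s_jp_j$ on cell $j$, with independent random signs $s_j$. Then $f_0\in C_1^1$ and
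$$\theta-\theta_0=v_0+\sum_js_j(\omega_j-1_{(j-1,j]})p_j,$$
where $v_0$ and the weights are independent of the signs. For $j<m$, the coefficient of $s_j$ has squared norm at least $Nm^{-2}a_j/4$. Lemma 9, (9) and the assumed contraction give $\bar a=O_P(m^2r_n^2)$.

Next take $\theta_0=0$. The cell averages $\bar z_j=\langle z,1\rangle_N$ are independent standard normal variables. We have $\theta'=v_1+\sum_j\bar z_j\omega_j'$, where $v_1$ and the weights are independent of these averages. Lemma 9 and (9) give $\bar b=O_P(nm^{-3}(r_n')^2)$.

The weights have the same law in both situations. For sufficiently large constants, the two bounds therefore hold together with positive probability. Choosing $\delta=C(mr_n)^{2/3}$ in (23), with $C$ large, gives $1\lesssim(mr_n)^{2/3}nm^{-3}(r_n')^2$. This is the assertion. ∎

### A.3 Proof of Theorem 3

The weights are smooth and the local draws are $\ell$ times continuously differentiable, which gives the first assertion. Let $\mathbb E_\Pi$ denote expectation over the local draws given the data. Put $\phi_k=\theta_k-g$, with $g$ as in (10). By Lemma 8(ii),
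$$\mathbb E_\Pi\|\phi_k^{(r)}\|_{[k-1,k]}^2\lesssim\Lambda^{2r+1},\qquad r\le\ell.$$
In view of (9), (10) and Markov's inequality, it suffices to prove the same bound, on each half of each window, for the difference between the weighted and the glued draw.

Let $J=[a,a+h]$, and let $J'$ be either half of $J$. Taylor's formula and equivalence of norms on polynomials give
$$\|\phi^{(r)}\|_J^2\lesssim h^{-2r}\|\phi\|_{J'}^2+h^{2\ell-2r}\|\phi^{(\ell)}-\phi^{(\ell)}(a)\|_J^2.\tag{$*$}$$
Given $\nu$, an increment of $\theta_k^{(\ell)}$ within $J$ has posterior variance at most $\nu^{2q}h$. Hence
$$\mathbb E_\Pi\|\phi_k^{(\ell)}-\phi_k^{(\ell)}(a)\|_J^2\le h^2\int\Big(\|(S_\nu y-g)^{(q)}\|_J^2+\nu^{2q}\Big)d\pi_k(\nu).$$
Consider $O(\Lambda)$ disjoint intervals of length $h\asymp1/\Lambda$, inside or outside cell $k$. By Lemma 8(ii) and (10), the last terms of $(*)$ for $\phi=\phi_k$ have total posterior expectation $O(\Lambda^{2r+1})$.

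Put $\Delta=\theta_{k+1}-\theta_k=\phi_{k+1}-\phi_k$ and $\Gamma(\delta)=\mathbb E_\Pi\|\Delta\|_{[k-\delta,k+\delta]}^2$. Then $\delta_k=md_k$ is the largest $\delta\le1/2$ with $\delta\Gamma(\delta)\le1$.

Apply $(*)$ with $r=0$ and $J=[k-1/\Lambda,k+1/\Lambda]$ to $\phi_k$ and to $\phi_{k+1}$, in each case with $J'$ in the expert's own cell. This gives $\Gamma(1/\Lambda)\lesssim\Lambda$. As $\Gamma$ is nondecreasing,
$$\delta_k\gtrsim1/\Lambda,\qquad\Gamma(\delta_k)\le1/\delta_k\lesssim\Lambda.$$
Partition the window into intervals of length $\asymp1/\Lambda$ and apply $(*)$ to $\Delta$. We obtain $\mathbb E_\Pi\|\Delta^{(r)}\|^2\lesssim\Lambda^{2r+1}$ on the window, for all $r\le\ell$.

On the window the weighted and the glued draw differ by $\big(\chi((u-k)/\delta_k)-1_{u>k}\big)\Delta(u)$. On either half, the $i$th derivative of the first factor is $O(\Lambda^i)$. Leibniz's rule completes the proof. ∎

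## B Proofs for the examples

### B.1 Proofs of Corollaries 4 and 5

By (6), the reach is of order $m\wedge\Lambda^{1/(2\ell)}$ for $\rho=0$, of order $m\wedge\sqrt{\log n}$ for fixed $\rho>0$, and of order one for $\rho=C\log n$. Substitution in (7) gives the stated rates. The consistency criterion follows because $m^{\ell-\beta}\ge1$.

For $\rho\le\log n$ we have $r_n\gtrsim m^{-\beta}\gg\varepsilon_n$. For $\rho>\log n$, the second term of (7) is $O(\varepsilon_n^2)$ exactly when $\rho\gtrsim\Lambda^{1-1/(2\beta+1)}\log n$. The third is $O(\varepsilon_n^2)$ exactly when $\rho\gtrsim\rho_*$. The latter condition is the stronger one if $\beta<\ell$, and the former if $\beta=\ell$. ∎

### B.2 Proof of Theorem 6

On the scale of Section A the prior is $\theta(u)=\sqrt NG_{\tau u/m}$. We denote its hierarchical law by $\Pi^0$. Given $\tau$, the posterior variance at $u$ is the supremum of $g(u)^2/(\|g\|_N^2+\|g\|_{\mathbb H}^2)$ over the reproducing kernel Hilbert space $\mathbb H$. The correlation function centred at $u$ has $\|g\|_N\le1$ and $\|g\|_{\mathbb H}^2=1/N$. Hence $\sigma_j^2\ge1/2$ for every expert.

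Next consider a cell, say $[0,1]$, on which $\theta_0=0$. By symmetry of the prior,
$$\int e^{\langle z,\theta\rangle_N-\|\theta\|_N^2/2}d\Pi^0\ge\int e^{-\|\theta\|_N^2/2}d\Pi^0\ge n^{-C}.$$
For the last step, restrict to $\tau\le1/n$, which has prior probability at least $n^{-C}$. The covariance operator $\Sigma$ at the design points then has largest eigenvalue at most $N$. The other eigenvalues sum to at most $\mathbb E\|\theta-\theta(0)\|_N^2\lesssim1$. Thus the Gaussian integral $\det(I+\Sigma)^{-1/2}$ is at least $cN^{-1/2}$.

Let $P_\theta$ be the least squares polynomial of $\theta$ on the cell. Given $\nu$, the increments of $\theta^{(\ell)}$ have prior variance at most $C\nu^{2q}|u-v|$. Taylor's formula, Dudley's bound, Gaussian concentration and the exponential tail of $\nu$ give
$$\Pi^0\Big(\sup_{[0,2]}|\theta-P_\theta|>(\log n)^{2q+1}\Big)\lesssim e^{-c\log^2n}.$$
If $\|P_\theta\|_N>2\log n$, the event $\mathcal E=\{\|P_y\|_N\le\log n\}$ has probability $O(e^{-c\log^2n})$ under $\theta$.

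Put $M=\sup_{[0,2]}|\theta|$, so that $\int M^4d\Pi^0\le n^C$. A change of measure and the Cauchy–Schwarz inequality yield
$$\mathbb E_0\Big[1_{\mathcal E}\,\mathbb E_\Pi\big(M^21_{M>(\log n)^{2q+2}}\big)\Big]\le n^Ce^{-c\log^2n}.$$
Also $\Pr_0(\mathcal E^c)\lesssim e^{-c\log^2n}$. With probability tending to one, all experts who see the zero function therefore have variance at most $2(\log n)^{4q+4}$ on the next cell.

Put $h=1/\log n$ and $b_k(u)=c_0Ah^\beta\psi_0((u-k+1)/h)$. Take $\theta_0=\sum_{k\text{ even}}s_kb_k$, with independent random signs. Since $\rho h=O(1)$, the variance bounds give $1-\omega_k\gtrsim(\log n)^{-4q-4}$ on the support of $b_k$.

By symmetry we can write the data of cell $k$ as $s_k(b_k+z_k^+)$ and the draw as $s_k\theta_k^+$, with $z_k^+$, $\theta_k^+$ and all weights independent of the signs. The coefficient of $s_k$ in $\theta-\theta_0$ is $v_k=\omega_k\theta_k^+-b_k$. With norms over cell $k$,
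$$\|v_k\|\ge\|(1-\omega_k)b_k\|-\|\theta_k^+-b_k\|\ge cA(\log n)^{-5q-4}-\|\theta_k^+-b_k\|.$$
If the glued posterior contracts at the stated rate, then $m^{-1}\sum_k\|\theta_k^+-b_k\|^2=O_P(A^2(\log n)^{-10q-10})$. By Lemma 9 and (9), for some choice of signs the weighted draw then has error at least $cm^{-\beta}(\log n)^{-5\ell-9}$, with probability bounded away from zero. ∎

### B.3 Technical lemmas

We consider one expert with prior (2), on the scale of Section A. Its cell is translated to $[0,1]$, the whole domain to $U$, and $t$ is the distance from $u$ to the cell. We write $\|\cdot\|=\|\cdot\|_{[0,1]}$ and
$$\|g\|_{[\nu]}^2=\|g\|_N^2+\nu^{-2q}\|g^{(q)}\|_U^2.$$

The following facts on smoothing splines are standard [14]. Given $\nu$, the posterior is Gaussian. Its mean $S_\nu y$ is a polynomial of degree at most $\ell$ on either side of the cell, and is characterised by
$$\langle S_\nu y,\phi\rangle_{[\nu]}=\langle y,\phi\rangle_N,\qquad\phi\in H^q(U).\tag{24}$$
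The posterior variance of a linear functional is its squared dual norm with respect to $\|\cdot\|_{[\nu]}$. We denote the variance of $\theta(u)$ by $s_\nu^2(u)$.

Up to a constant, minus twice the marginal log-likelihood is $F(\nu)=Q_\nu(y)+V(\nu)$, where
$$Q_\nu(y)=\min_g\big\{\|y-g\|_N^2+\nu^{-2q}\|g^{(q)}\|^2\big\}=\sum_{i=1}^{N-q}(1-a_i)y_i^2,\qquad V(\nu)=-\sum_{i=1}^{N-q}\log(1-a_i).$$
Here $a_i=a_i(\nu)=\nu^{2q}\lambda_i/(1+\nu^{2q}\lambda_i)$, and the $y_i$ are coordinates in an orthonormal basis of the orthogonal complement of the polynomials. The $\lambda_i$ are nonincreasing and satisfy $\lambda_i\asymp i^{-2q}$ uniformly in $N$ [15]. Comparison with an integral gives $\sum_ia_i\le V(\nu)\lesssim\nu$. Moreover,
$$V'(\nu)=\frac{2q}\nu\sum_ia_i\lesssim1,\qquad\frac d{d\nu}Q_\nu(y)=-2q\nu^{-2q-1}\|(S_\nu y)^{(q)}\|^2.\tag{25}$$

**Lemma 7.** *For an interval $J\subset[0,1]$ of length $h$, a function $g\in H^q(J)$ and $r\le\ell$,*
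$$h^{r+1/2}\sup_J|g^{(r)}|\lesssim\|g\|_J+h^q\|g^{(q)}\|_J.\tag{26}$$
*There is a constant $K_0$ such that $\|g\|_J$ can be replaced by $\|g1_J\|_N$ when $h\ge K_0/N$.*

*The variance $s_\nu^2(u)$ is nondecreasing in $\nu$. For $\nu>0$ and $1\le\mu\le N/K_0$,*
$$s_\mu^2(u)\asymp\mu(1+\mu t)^{2q-1},\qquad1+\nu^{2q}t^{2q-1}\lesssim s_\nu^2(u)\le(1+\nu/\mu)^{2q}s_\mu^2(u).$$
*Inside the cell, the variance of $\theta^{(r)}(u)$ given $\nu$ is $O((1+\nu/\mu)^{2q}\mu^{2r+1})$.*

*Proof.* The $r$th derivative of the remainder in the Taylor expansion of degree $\ell$ is at most $h^{q-r-1/2}\|g^{(q)}\|_J$. For the Taylor polynomial, (26) is equivalence of norms, after rescaling $J$ to unit length. Riemann sums give the discrete version once $J$ contains enough design points.

Apply (26) with $h=1/\mu$ at the point of the cell nearest to $u$, and then Taylor's formula. This gives the upper bounds on the variances at scale $\mu$. The comparisons between scales follow by comparing the norms $\|\cdot\|_{[\nu]}$ and $\|\cdot\|_{[\mu]}$.

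For the lower bounds we insert three test functions in $s_\nu^2(u)=\sup_gg(u)^2/\|g\|_{[\nu]}^2$. The constant function gives $1$. For $\nu=\mu$, a bump of width $1/\mu$ at $u$ gives $c\mu$. A function that vanishes on the cell, and whose $q$th derivative is the indicator of the interval between the cell and $u$, gives $c\nu^{2q}t^{2q-1}$. ∎

Part (ii) of the next lemma follows the approach to marginal likelihoods in [10, 11]. Part (i) is the link between the roughness of an expert's mean and its variance outside the cell.

**Lemma 8.** *There is a function $\xi\ge1$ of the local noise, with $\Pr(\xi>x)\le Ce^{-cx}$, such that the following hold for both methods of scaling and large $n$.*

*(i) For all data, $\|S_\nu z\|_{[\nu]}^2\lesssim\nu+\xi$ for every $\nu$, and*
$$\bar\nu\gtrsim1,\qquad\|\bar\theta^{(q)}\|\lesssim\bar\nu^{q+1/2},\qquad\sigma^2(u)\gtrsim1+\bar\nu^{2q}t^{2q-1}.$$

*(ii) Let $\mu\ge1$ satisfy $\xi\lesssim\mu=o(N)$. Suppose that some $g\in H^q[0,1]$ satisfies $\sup_{[0,1]}|g-\theta_0|^2+\mu^{-2q}\|g^{(q)}\|^2\lesssim\mu$. Then for every fixed $p\ge1$ and $r\le\ell$,*
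$$\int\nu^pd\pi\lesssim\mu^p,\qquad\int\|(S_\nu y)^{(q)}\|^2d\pi\lesssim\mu^{2q+1},\qquad\mathbb E_\Pi\|(\theta-g)^{(r)}\|^2\lesssim\mu^{2r+1}.$$

*(iii) If $\theta_0$ agrees on the cell with a polynomial $P$ of degree at most $\ell$, and $\xi=o(N)$, then*
$$\sigma^2(u)\lesssim\xi^{2q+1}(1+t)^{2\ell+1},\qquad|\bar\theta(u)-P(u)|\lesssim\xi^{q+1/2}(1+t)^\ell.$$

*Proof.* For $\nu\ge1$ we have $V(\nu)-\sum_ia_i\gtrsim\nu\wedge N$. Indeed, all terms $-\log(1-a_i)-a_i$ are nonnegative, and those with $i\le\nu$ are bounded away from zero. Also $\sum_ia_i\lesssim\nu\wedge N$. We can therefore fix $\epsilon>0$ such that
$$V(\nu)-(1+\epsilon)^2\sum_ia_i\gtrsim\nu\wedge N,\qquad\nu\ge1.\tag{27}$$
With $P_z$ the least squares polynomial of $z$, define
$$\xi=1+\|P_z\|_N^2+\max_{k\ge0}\sum_{i\le k}(z_i^2-1-\epsilon).$$
The exponential maximal inequality for a random walk with negative drift gives the tail bound. Since the $a_i$ are nonincreasing in $i$, summation by parts gives
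$$\|S_\nu z\|_{[\nu]}^2=\|P_z\|_N^2+\sum_ia_iz_i^2\le(1+\epsilon)\sum_ia_i+\xi.\tag{28}$$

(i) The first assertion follows from (28). The last follows from $\sigma^2\ge\int s_\nu^2d\pi$ and Lemma 7. Put $J_\nu=\|(S_\nu y)^{(q)}\|$. For empirical Bayes, $\bar\nu\ge1$ and $F'(\bar\nu)\ge0$, so (25) gives $J_{\bar\nu}^2\lesssim\bar\nu^{2q+1}$.

For hierarchical Bayes, $\pi$ has density proportional to $\nu^{1/(2q-1)}e^{-D\nu-F(\nu)/2}$. As $Q_\nu(y)$ is nonincreasing and $V$ is bounded on $(0,2]$, we have $\pi([1,2])\gtrsim\pi((0,1])$. Thus $\bar\nu\gtrsim1$. The derivative of $\nu^{q+1/2}\pi(\nu)$ integrates to zero, which by (25) gives
$$\int\nu^{-q-1/2}J_\nu^2\,d\pi\lesssim\int\nu^{q+1/2}d\pi.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\|\bar\theta^{(q)}\|\le\int J_\nu\,d\pi\lesssim\int\nu^{q+1/2}d\pi\le\bar\nu^{q+1/2}.$$

(ii) The assumption implies $Q_\mu(\theta_0)\lesssim\mu$. For $\mu'\in[\mu,2\mu]$ and $a_i'=a_i(\mu')$,
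$$F(\nu)-F(\mu')=V(\nu)-V(\mu')+\sum_i(a_i'-a_i)y_i^2.$$
If $\nu\ge\mu'$, we use $a_i-a_i'\le a_i\wedge(1-a_i')$ and $y_i^2\le(1+\epsilon)z_i^2+(1+1/\epsilon)\theta_{0,i}^2$, together with (27) and (28). If $\nu<\mu'$, we use $y_i^2\ge\theta_{0,i}^2/2-z_i^2$ and (28). In both cases,
$$F(\nu)-F(\mu')\ge c\big(\nu\wedge N+Q_\nu(\theta_0)\big)-C\mu.$$
For empirical Bayes this gives $\nu+Q_\nu(\theta_0)\lesssim\mu$ at the maximiser. For hierarchical Bayes, we bound the normalising constant of $\pi$ below by the integral over $[\mu,2\mu]$, and obtain $\int e^{c'(\nu+Q_\nu(\theta_0))}d\pi\le e^{C'\mu}$. In either case,
$$\int\big(\nu+Q_\nu(\theta_0)\big)^pd\pi\lesssim\mu^p.$$
By linearity of $S_\nu$ and (28),
$$\|S_\nu y-\theta_0\|_N^2+\nu^{-2q}J_\nu^2\lesssim Q_\nu(\theta_0)+\nu+\xi.$$
These two displays prove the first two assertions. Summing the discrete form of (26) over intervals of length $\asymp1/\mu$ gives
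$$\|(S_\nu y-g)^{(r)}\|^2\lesssim\mu^{2r}\big(\|S_\nu y-g\|_N^2+\mu^{-2q}\|(S_\nu y-g)^{(q)}\|^2\big).$$
Adding the conditional variance from Lemma 7 and integrating over $\pi$ proves the third assertion.

(iii) The posterior is equivariant under addition of polynomials, so we may take $P=0$. Apply (ii) with $g=0$ and $\mu=\xi$. Since $|S_\nu z(u)|\le s_\nu(u)\|S_\nu z\|_{[\nu]}$,
$$\sigma^2(u)\le\int s_\nu^2(u)\big(1+\|S_\nu z\|_{[\nu]}^2\big)d\pi\lesssim\xi\,s_\xi^2(u).$$
Lemma 7 now gives the variance bound. By (26) with $J=[0,1]$, the derivatives of $\bar\theta$ up to order $\ell$ are $O(\xi^{q+1/2})$ on the cell. Polynomial extrapolation gives the bound on the mean. ∎

**Lemma 9.** *Let $v_0,\dots,v_m$ be elements of a Hilbert space, and let $s_1,\dots,s_m$ be independent random signs or independent standard normal variables. With probability at least a universal constant $c>0$,*
$$\Big\|v_0+\sum_{j\ge1}s_jv_j\Big\|^2\ge\frac12\sum_{j\ge1}\|v_j\|^2.$$

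*Proof.* The left side $X$ satisfies $\mathbb EX=\sum_{j\ge0}\|v_j\|^2$ and $\mathbb EX^2\le C(\mathbb EX)^2$. The Paley–Zygmund inequality gives the result. ∎

## References

1. B. Szabó, A. Hadji and A. van der Vaart. Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.
2. B. Szabó and H. van Zanten. An asymptotic analysis of distributed nonparametric methods. *J. Mach. Learn. Res.* 20, 2019.
3. C. Park and D. Apley. Patchwork kriging for large-scale Gaussian process regression. *J. Mach. Learn. Res.* 19, 2018.
4. M. Han, V. Shankar, J. M. Phillips and C. Ye. Locally adaptive and differentiable regression. arXiv:2308.07418.
5. J. W. Ng and M. P. Deisenroth. Hierarchical mixture-of-experts model for large-scale Gaussian process regression. arXiv:1412.3078.
6. A. M. Edwards and R. B. Gramacy. Precision aggregated local models. arXiv:2005.13375.
7. F. Bachoc, N. Durrande, D. Rullière and C. Chevalier. Properties and comparison of some Kriging sub-model aggregation methods. arXiv:1707.05708.
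8. H. Liu, J. Cai, Y. Wang and Y.-S. Ong. Generalized robust Bayesian committee machine for large-scale Gaussian process regression. *ICML*, 2018.
9. H. Chen and R. Tuo. Aggregation models with optimal weights for distributed Gaussian processes. arXiv:2408.00955.
10. B. Szabó, A. van der Vaart and H. van Zanten. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7, 2013.
11. S. Sniekers and A. van der Vaart. Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* 9, 2015.
12. Z. Liu and M. Li. Optimal plug-in Gaussian processes for modeling derivatives. arXiv:2210.11626.
13. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
14. G. Wahba. *Spline Models for Observational Data*. SIAM, 1990.
15. F. Utreras. Natural spline functions, their associated eigenvalue problem. *Numer. Math.* 42, 1983.
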